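# Delayed Damping in the Swing Equation: Chaotic Pole Slipping and Its Onset

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swing equation with delayed damping, $\ddot y+a\dot y+b\dot y(t-\tau)+\sin y=w$, is considered with the angle taken modulo $2\pi$. On an explicit parameter region, it is proved to have positive topological entropy for every sufficiently large delay. The region contains the smart grid parametrization studied by Scholl, Gröll and Hagenmeyer. For fixed $0<a<a_c\approx1.19$ and $b\to0$, the onset of chaos is located as well: the infimum of the delays at which some load $w\in[0,1]$ gives positive entropy is $\lambda^{-1}\ln(1/b)+O(1)$. Here $\lambda$ is the unstable eigenvalue at the homoclinic loop of the undelayed equation. In the same regime, and for a suitable load, varying the delay produces an infinite cascade of period doublings. No proof uses a computer. The chaotic sets are not claimed to be attractors.

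> A generator with delayed frequency control receives an echo of every pole slip. This echo can halt a later run of slips at the unstable equilibrium, where the machine waits until it departs again. Repeating the process produces chaos. It can do so even when the controller is too weak to destabilize the operating point at any delay.

## I. Introduction

A synchronous generator at an infinite bus, a Josephson junction and a pendulum under constant torque share one equation of motion. If a controller adds damping but acts late, that equation becomes
$$\ddot y(t)+a\dot y(t)+b\dot y(t-\tau)+\sin y(t)=w,\qquad a,b,\tau>0. \tag{1}$$
It models the decentral grid control of Schäfer et al. [2]. Scholl, Gröll and Hagenmeyer [1], who write $\tilde a$ for $b$, study it with
$$a=0.025,\qquad b=0.0625,\qquad w=0.125. \tag{2}$$
They prove that Hopf bifurcations recur as $\tau$ grows, and they compute six consecutive period doublings. They leave open whether the doublings continue forever and end in non-periodic motion. Behind this lies a more basic question: does the delay make (1) chaotic, and from which delay on?

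The present paper gives three answers. Chaos always means positive topological entropy with $y$ taken modulo $2\pi$.

1. On an explicit parameter region containing (2), equation (1) is chaotic for **all** sufficiently large delays (Theorem III.1, Corollary III.1).
2. For fixed $a<a_c$ and small $b$, chaos begins at $\tau=\lambda^{-1}\ln(1/b)+O(1)$. Below this range, no load in $[0,1]$ is chaotic. Above it, a suitable load is chaotic at every delay (Theorem IV.1).
3. In the same regime, a suitable load has an infinite period-doubling cascade within a bounded distance of that delay (Theorem IV.2).

All solutions constructed here slip poles. The particular cascade of bounded oscillations computed in [1] near $\tau=12.2$ is not treated.

Analytic proofs of chaos in delay equations have mostly concerned specially constructed feedback functions [5, 6]. Hénot, Lessard and Mireles James [7] recently proved chaos in the Mackey–Glass equation near one parameter point, with computer assistance. Rotational chaos of the periodically forced pendulum is validated in [8], and infinitely many periodic solutions of a delayed Duffing oscillator are found in [9]. I know of no earlier proof of chaos, or of an infinite cascade, for (1).

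Several tools are borrowed. The first result uses upper and lower solutions [10], with the position of each barrier made part of the fixed point problem. The exclusion of chaos uses compound equations in the spirit of [15, 16]. The reduction to slip times is a form of Lin's method [11], and related maps appear for forced homoclinic loops [12] and for oscillators with delayed pulse feedback [13]. The index count for the cascade is due to Franks [14].

Section II collects comparison results and a criterion that excludes chaos. Section III treats large delays and Section IV weak delayed damping. Two technical lemmas are proved in the Appendix.

### A. Notation and Preliminaries

The state of (1) is $(y(t)\bmod2\pi,\ \dot y(t+\cdot))\in\mathbb S^1\times C[-\tau,0]$. We call (1) *chaotic* if its time-$\tau$ map has a compact invariant set with positive topological entropy. A solution is *complete* if it is defined on $\mathbb R$ and has bounded velocity. A solution that is periodic modulo $2\pi$ has $N$ *slips* if $y$ increases by $2\pi N$ over its minimal period. We write
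$$\mathcal N[y]=\ddot y+a\dot y+\sin y,\qquad \sigma(w)=\pi-\arcsin w .$$
The letter $C$ denotes constants that may change from line to line.

**Lemma I.1 (Entropy and Unstable Directions [17, 18]).** *Let an injective $C^1$ map in a Banach space have a compact invariant set on which its derivative is compact and injective. If an ergodic measure on this set has positive entropy, then it has a positive Lyapunov exponent. In that case almost every point carries a nonzero backward orbit of the derivative that decays exponentially.*

The lemma applies to the time-$\tau$ map of (1). This map and its derivative are injective because $b\ne0$, and the derivative is compact. The factor $\mathbb S^1$ can be embedded in the plane, with the map extended by a radial contraction.

## II. Basic Analysis

### A. The Delay-Free Separatrix

We use the classical phase portrait of $\mathcal N[y]=w\ge0$ [3, 4]. Fix $0<a<a_c$, where $a_c\approx1.19$ is Tricomi's critical damping. There is a load $w_*\in(0,1)$ with the following properties.

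* For $w=w_*$, an increasing solution $\sigma_*+q(t)$ joins the saddle $\sigma_*=\sigma(w_*)$ to $\sigma_*+2\pi$. Up to translations, the only other complete solutions are the equilibria and the left unstable separatrix, which tends to the sink.
* For $w_*<w\le1$, each solution tends to an equilibrium or to a unique running cycle. The Floquet exponents of this cycle are $0$ and $-a$.

Put $c_*=\sqrt{1-w_*^2}$, and let $\lambda>0$ solve $\lambda^2+a\lambda=c_*$. The saddle $\sigma_*$ has eigenvalues $\lambda$ and $-\lambda-a$. We normalize $q$ by $q(t)\sim e^{\lambda t}$ as $t\to-\infty$. The loop is a graph $\dot y=Q(y)$, where $Q\ge0$ is Lipschitz, $2\pi$-periodic and zero at $\sigma_*$.

**Lemma II.1 (Comparison with the Separatrix).** *Let $\mathcal N[y]=g(t)$ on $\mathbb R$, and suppose that $\dot y>Q(y)$ at some time.*

*(i) If $g\ge w'>w_*$, this inequality persists forward in time, and $\liminf_{t\to\infty}\dot y\ge(w'-w_*)/a$.*

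*(ii) If $g\le w''<w_*$, it persists backward in time, and $\dot y\to\infty$ as $t\to-\infty$.*

*Proof.* The function $D=\frac12(\dot y^2-Q(y)^2)$ satisfies
$$\dot D=\dot y\,\big[g-w_*-a(\dot y-Q(y))\big].$$
Where $\dot y>Q$, we have $0<\dot y-Q\le\sqrt{2D}\le\dot y$. In case (i), $\frac{d}{dt}\sqrt{2D}\ge w'-w_*-a\sqrt{2D}$ whenever the right side is positive. In case (ii), $\frac{d}{dt}\sqrt{2D}\le w''-w_*$. ∎

**Lemma II.2 (Energy Bound).** *Let $E=\frac12\dot y^2-\cos y$. While $|\mathcal N[y]|\le\mu$, the inequality $E\le1+\mu^2/(2a^2)$ persists forward in time, and it implies $|\dot y|\le\sqrt{4+\mu^2/a^2}$. Moreover, $w_*<2a$.*

*Proof.* The derivative $\dot E=\dot y(\mathcal N[y]-a\dot y)$ is negative above the stated level. Along the loop, $E$ tends to $c_*<1$ at both ends, and $E<1$ implies $0<\dot y<2$. If $w_*\ge2a$, then $E$ would increase strictly whenever $E<1$, so it could not return to $c_*$. ∎

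### B. Linearization Based Exclusion of Chaos

Along a solution, the variational equation is
$$\dot X=A(t)X+BX(t-\tau),\qquad A=\begin{bmatrix}0&1\\-\cos y&-a\end{bmatrix},\quad B=\begin{bmatrix}0&0\\0&-b\end{bmatrix}. \tag{3}$$
Let $\Phi(t,s)$ be the transition matrix of $\dot X=A(t)X$. In the Euclidean norm, $\|\Phi(t,s)\|\le e^{t-s}$ for $t\ge s$.

**Lemma II.3 (Bounded Solutions of the Variational Equation).** *Assume that $\|\Phi(t,s)\|\le C_\Phi e^{\rho(t-s)}$ for $0\le t-s\le\tau$, where $\rho>0$. The space of solutions of (3) that are bounded on $(-\infty,0]$ has dimension*

*(i) at most one if $C_\Phi\, b\,e^{\rho\tau}\big(\frac2a+\frac1{2\rho}\big)<1$;*

*(ii) at most two if $5C_\Phi\, b\,e^{\rho\tau/2}<\rho$.*

*Proof.* All times below are nonpositive.

(i) For two bounded solutions, put $K(t,s)=X_1(t)\otimes X_2(s)-X_2(t)\otimes X_1(s)$. The norm $|K|$ is symmetric in $t$ and $s$. Let $M$ be the supremum of $e^{-\rho(t-s)}|K(t,s)|$ over $0\le t-s\le\tau$.

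On antisymmetric tensors, $A\otimes I+I\otimes A$ acts as $\operatorname{tr}A=-a$. Hence
$$|K(s,s)|\le2b\int_{-\infty}^se^{-a(s-r)}|K(r,r-\tau)|\,dr\le\tfrac2a\,be^{\rho\tau}M .$$
Variation of constants in the first argument gives
$$|K(t,s)|\le C_\Phi e^{\rho(t-s)}|K(s,s)|+C_\Phi b\int_s^te^{\rho(t-r)}Me^{\rho(s-r+\tau)}\,dr .$$
Thus $M\le C_\Phi be^{\rho\tau}\big(\frac2a+\frac1{2\rho}\big)M$, and $M=0$.

(ii) For three bounded solutions, put
$$K(t_1,t_2,t_3)=\sum_\pi\operatorname{sgn}\pi\;X_{\pi1}(t_1)\otimes X_{\pi2}(t_2)\otimes X_{\pi3}(t_3).$$
Again $|K|$ is symmetric. Let $M$ be the supremum of $|K|/W$ over $t_1-\tau\le t_3\le t_2\le t_1$, where $W=e^{\rho(t_1-t_2)+\rho(t_2-t_3)/2}$.

Since the $X_i$ take values in $\mathbb R^2$, we have $K(t,t,t)=0$. Therefore
$$|K(t_2,t_2,t_3)|\le2b\int_{t_3}^{t_2}|K(r,t_3,r-\tau)|\,dr\le\tfrac4\rho\,be^{\rho\tau/2}Me^{\rho(t_2-t_3)/2}.$$
Variation of constants in $t_1$ multiplies this bound by $C_\Phi e^{\rho(t_1-t_2)}$ and adds the term
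$$C_\Phi b\int_{t_2}^{t_1}e^{\rho(t_1-r)}|K(t_2,t_3,r-\tau)|\,dr\le\tfrac{2}{3\rho}\,C_\Phi be^{\rho\tau/2}MW .$$
The hypothesis again forces $M=0$.

In both cases, the segments of the $X_i$ on $[t-\tau,t]$ are linearly dependent for every $t$. A linear relation persists forward in time. Letting $t\to-\infty$ and using compactness of the unit coefficient vectors gives one relation on all of $(-\infty,0]$. ∎

**Proposition II.1 (Necessary Condition for Chaos).** *If (1) is chaotic, it has a complete solution along which (3) has two independent solutions bounded on $(-\infty,0]$. If $b<a$ and $w\ge0$, this complete solution is unbounded above on $[0,\infty)$. In particular, (1) is not chaotic if $be^\tau\big(\frac2a+\frac12\big)<1$.*

*Proof.* The variational principle gives an ergodic measure with positive entropy. Almost every point is recurrent in both time directions and is not an equilibrium. Along its solution, $(\dot y,\ddot y)$ is a bounded solution of (3) that does not decay backward. Lemma I.1 supplies another one that does.

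Next, (1) implies
$$\frac d{dt}\Big[E-wy+\frac b2\int_{t-\tau}^t\dot y^2\Big]\le-(a-b)\dot y^2 .$$
If $b<a$, $w\ge0$ and $y$ were bounded above, then $\dot y$ would be square integrable. Since $\ddot y$ is bounded, $\dot y$ would tend to zero, contradicting recurrence.

The last assertion follows from Lemma II.3(i) with $C_\Phi=\rho=1$. ∎

## III. Chaos for All Large Delays

### A. Bursts of Prescribed Size

Let $w_*<w<1$, and let $u$ be the right unstable separatrix of $\mathcal N[u]=w$. It passes $\sigma_*$ with positive velocity. Lemmas II.1 and II.2 therefore give
$$0<\dot u\le V:=\sqrt{4+w^2/a^2},\qquad p:=\liminf_{t\to\infty}\dot u\ge\frac{w-w_*}{a}. \tag{4}$$
Put
$$\mu=\max\{w,\ bV-w\},\qquad U=\max\big\{4,\ \sqrt{4+\mu^2/a^2}\big\}.$$

**Theorem III.1 (Chaotic Pole Slipping).** *Let $0<a<a_c$ and $w_*<w<1$. Assume that*
$$bp>w-w_* \tag{5}$$
*and*
$$(w+bU)^2+b^2<1. \tag{6}$$
*Then there are an integer $m_0\ge1$, a number $\vartheta>0$ and a compact interval $S\subset(\frac\pi2,\frac{3\pi}2)$ with the following property.*

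*Let $\tau\ge m_0/\vartheta$, and let $(m_n)_{n\in\mathbb Z}$ be any sequence of integers in $[m_0,\vartheta\tau]$. Put $M_0=0$ and $M_{n+1}=M_n+m_n$. Then (1) has a complete solution and times $s_n$, with $\frac45\tau\le s_{n+1}-s_n\le\tau$, such that*
$$y(t)\in S+2\pi M_n\qquad\text{for } s_{n-1}+\tfrac15\tau\le t\le s_n .$$
*For a periodic sequence, the solution can be chosen periodic modulo $2\pi$. If $\vartheta\tau>m_0+1$, then (1) is chaotic, with entropy per unit time at least $\tau^{-1}\ln(\vartheta\tau-m_0)$.*

Condition (5) says that the echo of a running machine lowers the effective load below $w_*$, so that running must stop. Condition (6) ensures that the machine can wait near the saddle under this echo, and that repeated echoes die out there.

**Corollary III.1 (Prevalent Delayed Damping).** *If $a<b$, $2a\le w$ and (6) hold, then (1) is chaotic for all sufficiently large $\tau$. This applies to the parametrization (2).*

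*Proof.* Here $a<\frac12$, and $w>w_*$ by Lemma II.2. Condition (5) follows from (4). For (2), we have $V=\sqrt{29}$, $\mu<0.212$ and $U<8.72$. Hence $w+bU<0.67$, and (6) holds. ∎

### B. Motion near the Saddle

Fix $U'>U$ so that $\gamma=w+bU'$ satisfies $c:=\sqrt{1-\gamma^2}>b$. Let
$$S=[\sigma_-,\sigma_+],\qquad \sigma_\pm=\pi\pm\arcsin\gamma .$$
Then $-\cos y\ge c$ on $S$, and $\sigma(w)$ and $\sigma_*$ are interior points of $S$. Normalize $u$ by $u(0)=\sigma_+$.

The operator $-\partial_t^2-a\partial_t+1$ has the Green's function $G(t)=\omega^{-1}e^{-(at+\omega|t|)/2}$, where $\omega=\sqrt{a^2+4}$. It satisfies
$$G>0,\qquad \int G=1,\qquad \int|\dot G|=2/\omega\le1 .$$
In the next two lemmas, functions have Lipschitz derivatives and inequalities hold almost everywhere.

**Lemma III.1 (Departure).** *For $\varepsilon,t_3>0$ there are $\eta,H>0$ such that the following holds for every $T\ge0$. Suppose that $|\mathcal N[y]-w|\le b\eta$ on $[-T-H,t_3]$, that $y\in S$ on $[-T-H,0]$, and that $y(0)=\sigma_+$. Then $|y-u|+|\dot y-\dot u|\le\varepsilon$ on $[-T,t_3]$.*

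*Proof.* For $t\le0$, the difference $v=y-u$ satisfies $|\ddot v+a\dot v-c(t)v|\le b\eta$ with $c\le c(t)\le1$. Also $v(0)=0$ and $|v|\le\pi$. The maximum principle gives
$$|v(t)|\le b\eta/c+\pi e^{-\sqrt c\,(t+T+H)} .$$
Applying the equation on unit intervals shows that $\dot v$ is also small on $[-T,0]$. Continuous dependence covers $[0,t_3]$. ∎

**Lemma III.2 (Decay of Echoes).** *For $\eta>0$ there is an integer $k\ge1$ with the following property. If $y_0,\dots,y_k:[-k,k]\to S$ satisfy $|\dot y_j|\le2/a$, and $|\mathcal N[y_j]-w|\le b|\dot y_{j+1}|$ for $j<k$, then $|\dot y_0(0)|\le\eta$.*

*Proof.* Otherwise a diagonal limit gives functions $y_j:\mathbb R\to S$, $j\ge0$, that satisfy the same inequalities and have $\dot y_0(0)\neq0$. The function $v=y_j-\sigma(w)$ satisfies
$$v=G*\big[(v+\sin y_j-w)-(\mathcal N[y_j]-w)\big].$$
Hence $\|v\|_\infty$ and $\|\dot v\|_\infty$ are both at most $(1-c)\|v\|_\infty+b\|\dot y_{j+1}\|_\infty$. It follows that $\|\dot y_j\|_\infty\le(b/c)\|\dot y_{j+1}\|_\infty$. Since $b<c$, we obtain $\dot y_0=0$, a contradiction. ∎

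### C. Proof of Theorem III.1

*Step 1: two model arcs.* Using (5), choose $w-bp<w''<w_*<w'<w$.

Let $z$ solve $\mathcal N[z]=w'$ with $z(0)=\sigma_*$ and $\dot z(0)=0$. Backward in time, $z$ rises monotonically and reaches $\sigma_+$ at some time $-t_0$. For small $t>0$ we have $\dot z>Q(z)$, because $Q(z)=O(t^2)$. By Lemma II.1(i), $z$ reaches $\sigma_++2\pi m$ at a time $\ell(m)\le Cm$ for each $m\ge1$. Moreover, $0<\dot z\le2/a$ for $t>0$.

Let $\zeta$ solve $\mathcal N[\zeta]=w''$ and pass through $(\sigma_*,0)$. Afterwards it falls monotonically to $\sigma_-$. Before, it is increasing, and its velocity tends to infinity backward in time by Lemma II.1(ii).

Choose $t_1>0$ with $\sup_{t\ge t_1}(w-b\dot u)<w''$. Translate $\zeta$ so that $\zeta(t_1)\le\sigma_-$ and $\dot\zeta(t_1)\ge2/a$. Let $t_2>t_1$ be the time at which it falls back to $\sigma_-$. For $t<t_1$, replace $\zeta$ by its tangent line at $t_1$, so that $\mathcal N[\zeta]\ge1$ there. Put $t_3=t_2+2$.

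*Step 2: constants.* Choose $0<\varepsilon<\min\{\dot u(0),U'-V\}$ so small that:

* $w-b(\dot u-\varepsilon)\le w''$ on $[t_1,\infty)$;
* a function starting within $\varepsilon$ of $(u(0),\dot u(0))$ keeps $|\dot y|\le U'$ as long as $|\mathcal N[y]|\le\mu+b\varepsilon$.

The second requirement can be met by Lemma II.2. Take $\eta$ and $H$ from Lemma III.1, with $\eta\le\varepsilon$ and $b\eta\le w-w'$. Then take $k$ from Lemma III.2. Choose $m_0$ with
$$\ell(m_0)>t_3,\qquad 2\pi m_0>\pi+\tfrac2a(k+t_2+t_3). \tag{7}$$
Put $\Lambda=\ell(\lfloor\vartheta\tau\rfloor)+2k+H+t_0+t_3$. If $\vartheta\tau\ge1$, then $\Lambda\le C\vartheta\tau$. We can therefore fix $\vartheta$ so that
$$(k+4)\Lambda\le\tau\qquad\text{whenever }\vartheta\tau\ge m_0. \tag{8}$$

*Step 3: a truncated problem with moving barriers.* The unknowns are numbers $d_n\in[k+t_3,\ k+\ell(m_n)]$ and functions $y_n\in C^1[0,\tau]$, for $n\in\mathbb Z$. Define
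$$s_0=0,\qquad e_n=s_{n-1}+\tau,\qquad s_n=e_n-d_n,\qquad r_n=e_n-k-\ell(m_n).$$
Burst $n$ is to begin at $s_n$. The echo of the preceding burst arrives at $e_n$.

On $[s_n,s_{n+1})$, put $y(t)=2\pi M_n+y_n(t-s_n)$. Let $\hat p(t)$ be the point nearest to $\dot y(t)$ in the interval
$$\begin{cases}[-\eta,\eta], & s_n-\Lambda\le t<s_n-k,\\ \dot u(t-s_n)+[-\varepsilon,\varepsilon], & s_n-k\le t\le s_n+t_3,\\ [-U',U'], & \text{at all other times.}\end{cases} \tag{9}$$
The effective load $g(t)=w-b\hat p(t-\tau)$ satisfies $|g|\le\gamma$ and
$$\begin{aligned}|g-w|&\le b\eta&&\text{on }[e_n-\Lambda,\ e_n-k),\\ g&\le w''&&\text{on }[e_n+t_1,\ e_n+t_2],\\ |g|&\le\mu+b\varepsilon&&\text{on }[e_n-\Lambda,\ e_n+t_3].\end{aligned} \tag{10}$$
Define an upper barrier by
$$\beta(t)=2\pi M_n+\begin{cases}\sigma_+,&e_{n-1}-k\le t\le r_n-t_0,\\ z(t-r_n),&r_n-t_0\le t\le e_n-k,\end{cases}$$
and a lower barrier by
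$$\alpha(t)=\max\{2\pi M_n+\sigma_-,\ 2\pi M_{n+1}+\zeta(t-e_n)\},\qquad e_{n-1}+t_2\le t\le e_n+t_2 .$$

At $t=e_n-k$, the second entry of the maximum lies at least $\sigma_+-\sigma_-$ below $\beta$. Going back to $r_n$, this gap does not shrink, because $\dot\zeta\ge2/a\ge\dot z$. Thus the maximum equals its first entry for $t\le r_n$. Since also $\zeta\le\sigma_*\le z$, both barriers are continuous and $\alpha\le\beta$.

The slope of $\alpha$ jumps only upward, and that of $\beta$ only downward. By (10) and $\sin\sigma_\pm=\mp\gamma$, we have
$$\mathcal N[\beta]\le g\le\mathcal N[\alpha] \tag{11}$$
in the sense of distributions.

*Step 4: a fixed point.* Let $\hat y$ be the pointwise projection of $y$ onto $[\alpha,\beta]$. Put
$$\bar y=G*(\hat y+\sin\hat y-g),\qquad Y_n=\max_{[r_n,s_n]}\bar y-2\pi M_n-\sigma_+ .$$
The function $x+\sin x$ is increasing and $G>0$, so (11) yields $\alpha\le\bar y\le\beta$. Consequently
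$$\ddot{\bar y}+a\dot{\bar y}=\bar y-\hat y-\sin\hat y+g$$
is bounded independently of the unknowns. So are $\dot{\bar y}$ and $\ddot{\bar y}$.

Replace $y_n$ by $\bar y(s_n+\cdot)-2\pi M_n$. Replace $d_n$ by the projection of $d_n+Y_n$ onto its interval. This map is continuous in the product topology, by dominated convergence. By the bounds just obtained, it maps a product of compact convex sets into itself. The Schauder–Tychonoff theorem gives a fixed point. If $(m_n)$ is periodic, we apply the theorem to the invariant subset of unknowns with the same period.

At a fixed point, $y=\bar y=\hat y$ and $\mathcal N[y]=g$. In particular, $|\dot y|\le2/a$.

If $Y_n>0$, then $d_n$ is maximal, so $s_n=r_n$. But $y(r_n)\le\beta(r_n)=2\pi M_n+\sigma_*$, which gives $Y_n<0$. If $Y_n<0$, then $d_n=k+t_3$. But then (7) gives
$$y(s_n)\ge\alpha(e_n+t_2)-\tfrac2a(k+t_2+t_3)>2\pi M_n+\sigma_+ .$$
Both cases are contradictory. Hence $Y_n=0$ for all $n$.

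*Step 5: the truncation is inactive.* Let $s'\in[r_n,s_n]$ be the first time in this interval at which $y=2\pi M_n+\sigma_+$. The barriers give $y\in S+2\pi M_n$ on $[e_{n-1}+t_2,s']$. Moreover,
$$e_{n-1}+t_2\le e_n-\Lambda\le s'-k-H,\qquad s'+t_3\le e_n-k .$$
By (10), Lemma III.1 applies at $s'$ with $T=k$. It gives $\dot y(s')>0$, so $Y_n=0$ forces $s'=s_n$. It also shows that $\dot y$ obeys the second line of (9).

On $[s_n,e_n+t_3]$, the bound $|\dot y|\le U'$ follows from (10) and Step 2. For $t\in[e_n+t_3,s_{n+1}]$, the function $y$ has stayed in one translate of $S$ throughout $[t-2,t]$. Suppose that $|\dot y(t)|>4$. Since $|\ddot y+a\dot y|\le2$, we would have $|\dot y(t-r)|>4-2r$ for $0\le r\le2$. The resulting displacement exceeds $4$, whereas $S$ is shorter than $\pi$. So the third line of (9) holds.

We now know that $|\hat p|\le|\dot y|$ everywhere. Let $s_n-\Lambda\le t<s_n-k$ and $0\le j\le k$. We have
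$$0\le s_{n-j}-(s_n-j\tau)\le j\Lambda,\qquad e_{n-j-1}+t_2\le s_{n-j}-\tau+2\Lambda .$$
By (8), these inequalities give
$$[t-j\tau-k,\ t-j\tau+k]\subset[e_{n-j-1}+t_2,\ s_{n-j}].$$
Lemma III.2, applied to the functions $y(t-j\tau+\cdot)-2\pi M_{n-j}$, yields $|\dot y(t)|\le\eta$. This is the first line of (9).

Therefore $\hat p=\dot y$, and $y$ solves (1). The stated time bounds follow from $d_n+t_2\le\Lambda\le\tau/5$.

*Step 6: entropy.* The constructed solutions have uniformly bounded $\dot y$ and $\ddot y$. Their states therefore lie in one compact invariant set. All of them satisfy $y(0)=\sigma_+$.

Suppose that two of them stay within distance $1$ modulo $2\pi$ on $[0,N\tau]$. Then their lifts do so too. Each waiting interval of one solution is longer than any burst of the other, so it meets a waiting interval of the other. Distinct translates of $S$ are more than $\pi$ apart. Hence the levels $M_1,\dots,M_N$ of each solution occur among the levels of the other, and $m_0,\dots,m_{N-1}$ agree as terms of the two sequences.

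There are thus at least $(\vartheta\tau-m_0)^N$ separated solutions on $[0,N\tau]$, where $m_0$ is again the constant from (7). ∎

## IV. Bifurcation Analysis for Weak Delayed Damping

Throughout this section, $a\in(0,a_c)$ is fixed and $b$ is small. Put
$$L=\frac1\lambda\ln\frac1b,\qquad \psi(t)=\frac{e^{at}\dot q(t)}{\int e^{as}\dot q(s)\,ds},\qquad \Gamma(x)=\int\psi(t)\dot q(t+x)\,dt .$$
The function $\Gamma$ is positive, and $\Gamma,\Gamma'\to0$ at $\pm\infty$. It is real analytic, because $\dot q$ extends to a bounded holomorphic function on a strip. Hence it attains its maximum $\Gamma_{\max}$ at finitely many points.

### A. The Onset of Chaos

**Theorem IV.1 (Delay Margin for Chaos).** *Let $0<a<a_c$ and $0<\nu<\Gamma_{\max}$. There are $b_0,C_0>0$ such that the following holds for $0<b<b_0$.*

*(i) If $\tau\le L-C_0$, then (1) is not chaotic for any $w\in[0,1]$.*

*(ii) If $\tau\ge L+C_0$, then (1) is chaotic for $w=w_*+\nu b$.*

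The proof rests on two lemmas, which are proved in the Appendix.

**Lemma IV.1 (Growth along Slipping Solutions).** *There is a constant $C_\Phi$ with the following property. Let $b$ be sufficiently small, $b\tau\le1$ and $w\in[0,1]$. Along every complete solution that is unbounded above on $[0,\infty)$,*
$$\|\Phi(t,s)\|\le C_\Phi e^{\lambda(t-s)}\qquad\text{for }0\le t-s\le\tau .$$

**Lemma IV.2 (Reduction to Slip Times).** *There is $\kappa=\kappa(a)>0$ with the following property. Fix $\nu$, $\xi_0$ and $R>0$. Let $b$ be sufficiently small, $w=w_*+\nu b$, and $\tau=L+\xi$ with $\xi\ge\xi_0$. For an $N$-periodic sequence $x$ with $|x_n|\le R$, put $s_0=0$ and $s_n=s_{n-1}+\tau+x_n$.*

*Then there are an $N$-periodic sequence $F(\xi,x)$ and a function $y_x$ such that*
$$\mathcal N[y_x]+b\dot y_x(t-\tau)-w=b\sum_nF_n\,\phi(t-s_n), \tag{12}$$
$$y_x(s_n)=\sigma(w)+q(0)+2\pi n,\qquad y_x(t+s_N)=y_x(t)+2\pi N, \tag{13}$$
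*where $\phi$ is a fixed smooth function with compact support. Moreover:*

*(a) $F$ and $y_x$ are $C^1$ in $x$. They and $D_xF$ are continuous in $(\xi,x)$. The map $F$ commutes with the shift $\Sigma$ and does not depend on which period $N$ is used.*

*(b) $y_x$ is $O(b)$-close in $C^1(\mathbb R)$ to the increasing function $\sigma(w)+\sum_{n\ge0}q(t-s_n)+\sum_{n<0}(q(t-s_n)-2\pi)$.*

*(c) As $b\to0$,*
$$F_n=\kappa e^{-\lambda(\xi+x_{n+1})}+\Gamma(x_n)-\nu+o(1). \tag{14}$$
*The remainder and its $x$-derivative tend to zero in the maximum norm.*

*All estimates, and the required smallness of $b$, are uniform in $N$ and in $\xi\ge\xi_0$.*

Zeros of $F$ give periodic solutions of (1). By (b), each level in (13) is crossed exactly once, with velocity bounded away from zero. The solution therefore determines $x$, and its number of slips is the minimal period of $x$.

*Proof of Theorem IV.1.* (i) Here $b\tau\le1$ and $be^{\lambda\tau}\le e^{-\lambda C_0}$. For large $C_0$, Lemmas IV.1 and II.3(i) exclude the solution required by Proposition II.1.

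(ii) The argument is of anti-integrable type [20]. Choose disjoint intervals $I_-=[-R,x_-]$ and $I_+=[x_+,R]$ with $\Gamma(x_\pm)>\nu>\Gamma(\pm R)$. Take $\xi_0$ so large that $\kappa e^{\lambda(R-\xi_0)}<\nu-\Gamma(\pm R)$.

For small $b$, (14) gives $F_n>0$ if $x_n=x_\pm$, and $F_n<0$ if $x_n=\pm R$. By the Poincaré–Miranda theorem, $F$ has a zero in each of the $2^N$ products of these intervals.

Suppose that two of the resulting solutions stay $\varepsilon$-close on $[0,N(\tau+R)]$, where $\varepsilon$ is small and fixed. By (b), their times $s_n$ differ by $O(\varepsilon+b)$ for $0\le n\le N$. Their entries $x_n$ then lie in the same intervals. So the $2^N$ solutions are separated. Their first and second derivatives are bounded uniformly in $N$, and the entropy per unit time is at least $(\ln2)/(\tau+R)$. ∎

**Remark IV.1 (Comparison with Linear Stability).** For $b<a$ and $0<w<1$, the operating point $y=\arcsin w$ is asymptotically stable at every delay [1, Proposition II.1]. In Theorem IV.1(ii), the linear delay margin is thus infinite, while the margin for chaos is only logarithmic in $1/b$.

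### B. An Infinite Period-Doubling Cascade

**Theorem IV.2 (Infinite Cascade).** *Let $0<a<a_c$. There are $\nu>0$ and $\xi_0<\xi_1$ such that the following holds for all sufficiently small $b$ and $w=w_*+\nu b$.*

*There is a connected set of pairs (delay, periodic solution), with delays in $[L+\xi_0,L+\xi_1]$, that contains solutions with $2^k$ slips for every $k\ge0$. For every $k\ge1$ it contains a period doubling, that is, a pair with $2^{k-1}$ slips that is a limit of pairs with $2^k$ slips. At $\tau=L+\xi_1$, equation (1) is chaotic.*

Solutions are compared here in $C^1_{\rm loc}(\mathbb R)$.

*Proof.* For $\nu>\Gamma_{\max}$, solving (14) for the entry $x_{n+1}$ in its leading term turns $F=0$ into a fixed point equation $x=P(\xi,x)$. It has the form
$$P_{n+1}=f(x_n)+o(1)\ \text{ in }C^1,\qquad f(x)=-\xi-\frac1\lambda\ln\frac{\nu-\Gamma(x)}\kappa,\qquad f'=\frac{\Gamma'}{\lambda(\nu-\Gamma)} .$$

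*Step 1: parameters.* Surround the maximizers of $\Gamma$ by disjoint compact intervals on which $|\Gamma'|\ge3\lambda(\Gamma_{\max}-\Gamma)$. This is possible by analyticity. Call their union $\mathcal U$.

Choose $R_0$ so that $\mathcal U\subset(-R_0,R_0)$ and, for every $\nu>\Gamma_{\max}$, $|f'|\le\frac12$ on $|x|\ge R_0$. Choose $\xi_1$ so that at $\xi=\xi_1$, for every such $\nu$, $f\le-R_0-1$ outside the interior of $\mathcal U$. Now set
$$\nu=\Gamma_{\max}+\tfrac\kappa4e^{-\lambda(\xi_1+R_0+1)} .$$
At $\xi_1$, the inequality $f(x)\le R_0+1$ is equivalent to $\Gamma_{\max}-\Gamma(x)\ge\frac34(\nu-\Gamma(x))$. It fails at the maximizers. On $\mathcal U$, it implies $|f'(x)|\ge\frac94$.

Choose $\xi_0<\xi_1$ so that $f\ge R_0+1$ everywhere at $\xi_0$. Take $R>1+\sup|f|$, where the supremum also runs over $\xi\in[\xi_0,\xi_1]$. Finally, take $b$ small. Then $P$ maps the cube $|x_n|\le R$ into its interior.

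At $\xi_1$, take one interval of $\mathcal U$ and remove a small open neighborhood of its maximizer. This leaves two intervals, with $f>R_0+1$ at their inner endpoints and $f\le-R_0-1$ at their outer endpoints. The leading term of $F_n$ has the sign of $f(x_n)-x_{n+1}$. The proof of Theorem IV.1(ii) therefore gives chaos.

*Step 2: fixed points at the two ends.* At $\xi_0$, all fixed points lie in the cube $R_0\le x_n\le R$, which $P$ contracts into itself. There is exactly one. It is a constant sequence and has index $1$ for every $N$.

At $\xi_1$, suppose that a fixed point has an entry outside $\mathcal U$. Then all later entries, and by periodicity all entries, lie below $-R_0$. Again there is exactly one such fixed point, and it is constant with index $1$ for every $N$.

Every other fixed point at $\xi_1$ has $|f'(x_n)|\ge\frac94$ for all $n$. Call these fixed points *expanding*. The leading part of $I-D_xP$ then has an inverse of norm at most $\frac45$ and determinant $1-\prod_{n=1}^Nf'(x_n)$. Expanding fixed points are thus nondegenerate, with index
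$$-\operatorname{sgn}\prod_{n=1}^Nf'(x_n).$$

On constant sequences, $P(\xi_1,x)-x$ passes from positive to negative between a maximizer and the right endpoint of its interval. Hence there is a constant expanding fixed point $x^*$ with $f'(x^*)<0$.

*Step 3: index count.* Let $Z_k$ be the compact set of pairs $(\xi,x)$ such that $\xi\in[\xi_0,\xi_1]$ and $x$ is a $2^k$-periodic fixed point. Let $\mathcal C_k$ be the component of $(\xi_1,x^*)$ in $Z_k$. It is shift invariant.

The set $Z_k$ has finitely many points at the two ends. Hence some open and closed subset $Z\supset\mathcal C_k$ of $Z_k$ has the same end points as $\mathcal C_k$. For each $j\le k$, homotopy invariance in $\mathbb R^{2^j}$ shows that $Z\cap Z_j$ has the same total index at both ends. At $\xi_0$, this index does not depend on $j$.

Consider the expanding shift orbits in $\mathcal C_k$ at $\xi_1$ with minimal period $2^i$. Let $n_i^\pm$ count those for which the product of $f'$ over one minimal period has sign $\pm$. The total index at $\xi_1$ is
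$$\iota-\sum_{i<j}2^i(n_i^++n_i^-)+2^j(n_j^--n_j^+),$$
where $\iota\in\{0,1\}$ does not depend on $j$. Subtracting consecutive values gives
$$n_j^-=n_j^++n_{j-1}^-\qquad(1\le j\le k).$$
Since $n_0^-\ge1$, the set $\mathcal C_k$ contains a point of minimal period $2^k$. The sets $\mathcal C_k$ are nested, so their solutions form one connected set.

*Step 4: each step is a doubling.* The set $\mathcal C_k\cap Z_{k-1}$ is closed, nonempty and proper in the connected set $\mathcal C_k$. Some $(\xi,x)$ in it is therefore a limit of points $(\xi^i,x^i)$ of minimal period $2^k$.

Suppose that $k\ge2$ and that $x$ is already $2^{k-2}$-periodic. A subsequence of the normalized differences $x^i-\Sigma^{2^{k-1}}x^i$ converges to a nonzero $v\in\ker D_xF$ with $\Sigma^{2^{k-1}}v=-v$. The vector $v'=\Sigma^{2^{k-2}}v$ also lies in this kernel. It is independent of $v$, since $v'=\theta v$ would give $\theta^2=-1$. Both vectors have zero sum over $2^k$ consecutive entries.

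Differentiate (12) and (13) in the directions $v$ and $v'$. This gives two periodic solutions of the variational equation. The first takes the value $-\dot y_x(s_n)(v_1+\dots+v_n)$ at $s_n$ for $n\ge0$, and the second takes the corresponding value for $v'$. Together with $\dot y_x$, they form three independent bounded solutions.

But $be^{\lambda\tau/2}=O(\sqrt b)$, so Lemmas IV.1 and II.3(ii) allow at most two. Hence $x$ has minimal period $2^{k-1}$. ∎

## V. Conclusions

Delayed damping alone makes the swing equation chaotic. For the smart grid parametrization (2), this holds at every sufficiently large delay, and successive bursts of pole slips can be prescribed freely within a range that grows linearly with the delay. For $a<a_c$ and weak delayed damping, the onset over all loads in $[0,1]$ lies within a bounded distance of $\lambda^{-1}\ln(1/b)$. A suitable load has an infinite cascade at a bounded distance from that delay.

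The results do not decide whether (1) has chaotic attractors, or whether the cascade of bounded oscillations computed in [1] is itself infinite.

## VI. Appendix

### A. Proof of Lemma IV.1

Complete solutions satisfy $|\dot y|\le2/(a-b)$, so $\mathcal N[y]=w+O(b)$. If $\sup\mathcal N[y]<w_*$, Lemma II.1(ii) would give $\dot y\le Q(y)$ at all times. Then $y$ could not cross a zero of $Q$ upward. Hence $w\ge w_*-Cb$.

It suffices to take a sequence of solutions with $b\to0$ and $w\to w_0\in[w_*,1]$, and to find one constant that serves all its late terms.

*Case $w_0>w_*$.* Every orbit of $\mathcal N[y]=w_0$ tends to an equilibrium or to the running cycle. All exponents of these limit sets are smaller than $\lambda$, since the unstable saddle eigenvalue decreases with the load.

Each point of $\mathbb S^1\times[-3/a,3/a]$ therefore has a time $T\ge1$ with $\|\Phi(T,0)\|<e^{\lambda T}$. This inequality survives small changes of the point and small forcing. By compactness, finitely many such times suffice. Concatenating them gives the claim, with $C_\Phi=e^{\max T}$.

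*Case $w_0=w_*$.* Any limit of time translates is a complete solution of $\mathcal N[y]=w_*$. It cannot tend to the sink, because a neighborhood of the sink traps solutions under small forcing. So it is the saddle or the loop.

Fix a large $T$. Place a window of length $2T$ symmetrically around each time at which $y\equiv\sigma_*+q(0)\pmod{2\pi}$. By the description of the limits, for late terms of the sequence:

* the windows are disjoint;
* on each window, $y$ is arbitrarily close to $\sigma_*+q|_{[-T,T]}$ modulo $2\pi$;
* outside the windows, $y$ is within $Ce^{-\lambda T}$ of the saddle.

Let $[s,t]$ lie outside the windows, with $t-s\le\tau$. The maximum principle gives, modulo $2\pi$,
$$|y(r)-\sigma(w)|\le C\big(b+e^{-\delta(r-s)}+e^{-\delta(t-r)}\big)$$
for a fixed $\delta>0$. The integral of this bound over $[s,t]$ is $O(1)$. The unstable eigenvalue at $\sigma(w)$ is at most $\lambda+Cb$. Gronwall's inequality therefore yields $\|\Phi(t,s)\|\le C_1e^{\lambda(t-s)}$, with $C_1\ge1$ independent of $T$.

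Along the loop, the undelayed variational equation has the solutions $\dot q$ and $\dot q(t)\int_0^te^{-ar}\dot q(r)^{-2}dr$. Their Wronskian is $e^{-at}$. The second solution and its derivative are $O(e^{\lambda t})$ as $t\to\infty$, and $O(e^{-(\lambda+a)t})$ as $t\to-\infty$. It follows that $\|\Phi(T,-T)\|\le Ce^{-aT}$ along the loop.

Fix $T$ so large that this norm is below $1$ and $C_1\le e^{2\lambda T}$. An interval of length at most $\tau$ consists of $n$ full windows, at most $n+1$ pieces outside the windows, and at most two partial windows. Hence
$$\|\Phi(t,s)\|\le e^{4T}C_1^{\,n+1}e^{\lambda(t-s-2nT)}\le e^{4T}C_1e^{\lambda(t-s)} .\qquad∎$$

### B. Proof of Lemma IV.2

*Linear theory.* Fix $0<\delta<\min\{a,\lambda\}$. Let $E^j$ consist of the $C^j$ functions $v$ for which $e^{\delta|t|}v^{(i)}(t)\to0$ at $\pm\infty$ for all $i\le j$. It carries the weighted maximum norm.

The operator $\mathcal L=\partial_t^2+a\partial_t+\cos(\sigma_*+q)$ from $E^2$ to $E^0$ has kernel $\mathbb R\dot q$ and range $\{g:\int\psi g=0\}$. This is the Fredholm alternative for exponential dichotomies [19], since $\psi$ spans the bounded solutions of
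$$\ddot\psi-a\dot\psi+\cos(\sigma_*+q)\psi=0. \tag{15}$$
Choose $\phi$ with $\int\psi\phi=1$. Then $(v,\theta)\mapsto(\mathcal Lv-\theta\phi,\ v(0))$ is an isomorphism from $E^2\times\mathbb R$ onto $E^0\times\mathbb R$.

*One equation per slip.* Put $h(Z)=\sin(\sigma(w)+Z)-w$. For an $N$-periodic sequence $v_n\in E^2$, set $q_n=q+v_n$ and
$$y_x=\sigma(w)+\sum_{n\ge0}q_n(t-s_n)+\sum_{n<0}\big(q_n(t-s_n)-2\pi\big).$$
In the time frame of slip $n$, write $Z_j(t)=q_j(t+s_n-s_j)$. Let $\chi$ be a smooth step from $0$ to $1$ over $[0,1]$. Define
$$J_n=\chi_n\cdot\Big[h\Big(\sum_jZ_j\Big)-\sum_jh(Z_j)\Big],\qquad \chi_n(t)=\chi(t+x_n+\tfrac\tau2)-\chi(t-\tfrac\tau2),$$
where the argument of $h$ is read modulo $2\pi$. The functions $\chi_n(t-s_n)$ sum to one. Therefore (12) and (13) follow from the system
$$\begin{aligned}&\ddot q_n+a\dot q_n+h(q_n)+b\dot q_{n-1}(\cdot+x_n)+J_n=bF_n\phi,\\ &v_n(0)=-\sum_{j>n}Z_j(0)-\sum_{j<n}(Z_j(0)-2\pi).\end{aligned} \tag{16}$$
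This system is $C^1$ in $(v,x)$. Write $\|v\|=\max_n\|v_n\|_{E^2}$. Note that $e^{-\lambda\tau}=O(b)$, and that $\tau\to\infty$ as $b\to0$.

*The interaction at $v=0$.* Let $[Z]$ denote the distance of $Z$ from $2\pi\mathbb Z$. Since $h(0)=0$ and $|h''|\le1$,
$$|h(Z+Z')-h(Z)-h(Z')|\le[Z][Z'] .$$
So $J_n$ is bounded by the sum of the products $[Z_i][Z_j]$ over $i<j$. Its support lies in $|t|\le\tau/2+R+1$. On this set, in the norm of $E^0$:

* the pair $(n-1,n)$ contributes $O(e^{-\lambda\tau-(a-\delta)\tau/2})$;
* all pairs other than $(n-1,n)$ and $(n,n+1)$ together contribute $O(e^{-2\lambda\tau+\delta\tau/2})$.

Both contributions are $o(b)$. The pair $(n,n+1)$ contributes
$$(h'(q)-h'(0))Z_{n+1}+O([q]Z_{n+1}^2),\qquad Z_{n+1}=e^{\lambda(t-\tau-x_{n+1})}(1+o(1)).$$
Moreover, $\mathcal Le^{\lambda t}=(\cos(\sigma_*+q)+c_*)e^{\lambda t}$ is $O(e^{-\min\{a,2\lambda\}|t|})$. Consequently
$$J_n\big|_{v=0}=b\,e^{-\lambda(\xi+x_{n+1})}\mathcal Le^{\lambda t}+o(b)\quad\text{in }E^0. \tag{17}$$

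This expansion may be differentiated in $x$. The derivative of the bracket in $J_n$ with respect to $s_j-s_n$ is $-(h'(\sum_i Z_i)-h'(Z_j))\dot Z_j$. It obeys the same pair bounds, because $|\dot q|\le C[q]$. Its only leading term comes from $j=n+1$, where $\dot Z_{n+1}=\lambda Z_{n+1}(1+o(1))$. The factors $|j-n|$ from the chain rule are absorbed by exponential decay. The derivative of $\chi_n$ is supported near $-\tau/2$, where the weighted main term is $o(b)$.

*Dependence on $v$.* For $\|v\|\le1$, we have $[Z_j]+|\dot Z_j|\le Ce^{-\delta|t+s_n-s_j|}$. Each term of $D_vJ_n$ is bounded by a product of two such exponentials with different indices. The same holds, with an additional factor $\|v\|$, for $D_xJ_n(v)-D_xJ_n(0)$. Hence
$$\|D_vJ_n\|\le Ce^{-\delta\tau/2},\qquad \|D_xJ_n(v)-D_xJ_n(0)\|\le Ce^{-\delta\tau/2}\|v\| . \tag{18}$$

*Solution of (16).* Since $\sigma'(w_*)=-1/c_*$,
$$\ddot q+a\dot q+h(q)=-\nu b\big(1+c_*^{-1}\cos(\sigma_*+q)\big)+O(b^2)\quad\text{in }E^0 .$$
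The first equation of (16) thus reads $\mathcal Lv_n-bF_n\phi=-bg_n-\mathcal R_n$, where
$$g_n=e^{-\lambda(\xi+x_{n+1})}\mathcal Le^{\lambda t}+\dot q(\cdot+x_n)-\nu\big(1+c_*^{-1}\cos(\sigma_*+q)\big).$$
On any ball $\|v\|\le Cb$, (17) and (18) give
$$\mathcal R=o(b),\qquad D_x\mathcal R=o(b),\qquad D_v\mathcal R=o(1).$$
The right side of the second equation of (16) and its $x$-derivative are $O(e^{-\lambda\tau})+o(b)$. Its $v$-derivative is $o(1)$. All these bounds are independent of $N$ and of $\xi\ge\xi_0$.

The contraction principle now gives a unique solution in such a ball, with $v=O(b)$ and $D_xv=O(b)$. This proves (b). Uniqueness and the implicit function theorem give (a).

Pairing with $\psi$ yields $F_n=\int\psi g_n+o(1)$ in $C^1$. Integrating (15) gives $\int\psi\cos(\sigma_*+q)=0$. Finally, $\dot q\sim q_\infty e^{-(\lambda+a)t}$ as $t\to\infty$, with $q_\infty>0$. Green's identity then gives
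$$\kappa:=\int\psi\,\mathcal Le^{\lambda t}\,dt=\frac{\big[e^{(a+\lambda)t}(\lambda\dot q-\ddot q)\big]_{-\infty}^{\infty}}{\int e^{as}\dot q\,ds}=\frac{(2\lambda+a)\,q_\infty}{\int e^{as}\dot q\,ds}>0 .$$
This proves (14). ∎
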